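\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon_N}
\newcommand{\bq}{\mathbf{q}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A sharp lower bound for estimating the recombination rate from the haplotype frequencies of a finite population without mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When a Wright--Fisher diffusion of haplotype frequencies is observed continuously, the information about the recombination rate can become infinite, and the rate is then recovered exactly. We determine how much of this accuracy is available in the finite population that the diffusion approximates. We consider a two-locus Wright--Fisher model of $N$ haplotypes without mutation, observed in every generation until fixation, whose initial allele frequencies and scaled recombination rate have positive limits. We prove that the optimal error, in the local minimax sense, has order $(\log N)/\sqrt N$, and we find the sharp lower bound and the limiting distribution of the maximum likelihood estimator. The limit is a mixture of normal distributions. With two alleles at each locus it is governed by the exit time of planar Brownian motion from a disc. Asymptotically all of the information comes from haplotypes that are absent in the generations just before an allele is lost. An estimator which counts their reappearances is efficient, and remains so under unknown weak selection, even with epistasis.
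\end{abstract}

\section{Introduction}
Recombination brings together alleles from different chromosomes, and its rate determines how quickly associations between loci decay. Most recombinant offspring cannot be recognised as such, because their haplotype is already present in the population and its frequency is fluctuating under genetic drift. It is therefore natural to ask how well the rate could be estimated if sampling were no obstacle and the haplotype frequencies of the whole population were known at all times.

\citet{GJ} studied this question for the Wright--Fisher diffusion, with the aim of providing a benchmark for practical methods. They derived the maximum likelihood estimator (MLE) of the scaled recombination rate $\rho$, and proved that its error is zero once the observed information has become infinite. They also showed that this has positive probability when the rates of recombination and parent-independent mutation are small enough, a case which includes no mutation. \citet{J} gave a detailed account of the corresponding singularity for mutation parameters. As a benchmark, an error of zero rules nothing out. Moreover, the explosion takes place as a haplotype frequency approaches zero, where, as Griffiths and Jenkins point out, the diffusion is a poor description of a population of size $N$. In this paper we find what replaces exact recovery when $N$ is large but finite.

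We work with two loci and no mutation, and follow a population in which every allele is initially common until fixation. This is the analogue for recombination of the setting in which \citet{W} obtained the distribution of the MLE for selection. For any numbers of alleles and any fixed $\rho>0$, we show that the local minimax error is of order $(\log N)/\sqrt N$, and we identify the best possible limiting distribution. With two alleles at each locus the MLE satisfies
\begin{equation}\label{eq:intro}
\frac{\sqrt N}{\log N}(\hat\rho_N-\rho)\Rightarrow Z\sqrt{\frac{\rho^3Q}{\kappa\tau}}.
\end{equation}
Here $Z$ is standard normal, $\tau$ is the exit time of planar Brownian motion from the unit disc, and the pair $\kappa\in\{1,2\}$, $Q\in(0,1]$ describes the diffusion at the moment when it first loses an allele. These three ingredients are independent. The same limit is attained by counting offspring whose haplotype was absent from the previous generation. That estimator stays efficient under unknown weak selection, including the epistatic selection excluded from the robustness result of \citet{GJ}.

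Missing haplotypes have long been used to detect recombination, as in the four-gamete test \citep{HK}, and \citet{NL} estimated the recombination rate of HIV from their appearance in serial samples. Mathematically, the closest results concern critical Galton--Watson processes with immigration. With unit offspring variance and a fixed immigration mean $b<1/2$, such a process is at zero in generation $n$ with probability of order $n^{-2b}$ \citep{P,WW}. \citet{Lu} recently showed that a weighted least squares estimator of $b$ then has a mixed normal limit, with rate $n^{1/2-b}$ and Mittag--Leffler mixing. In our problem the immigration mean is random and is driven to zero by the loss of an allele. The information accumulates while it is of order $1/\log N$, which leads to a different rate and a different limit.

Section~\ref{sec:lik} introduces the model and its likelihood. In Section~\ref{sec:loss} we describe the population as an allele is lost, and in Section~\ref{sec:info} we use this description to find the limiting distribution of the information. The lower bound and the estimators attaining it are given in Section~\ref{sec:est}. Section~\ref{sec:sel} adds selection, and Section~\ref{sec:disc} discusses the scope of the results.

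\section{Likelihood in a finite population}\label{sec:lik}
\subsection{Neutral two-locus model}
There are $K$ alleles at locus A and $L$ at locus B. A haplotype $v=(i,j)$ has frequency $x_v$, its alleles have frequencies $x_{i\cdot}$ and $x_{\cdot j}$, and $D_v(x)=x_v-x_{i\cdot}x_{\cdot j}$. Let $X^N(k)$ be the vector of haplotype frequencies in generation $k$ and let $Y(k)=NX^N(k)$. Given the past, $Y(k+1)$ is multinomial with $N$ trials and probabilities $p_v(X^N(k))$, where
\begin{equation}\label{eq:model}
p_v(x)=\Bigl(1-\frac\rho N\Bigr)x_v+\frac\rho N x_{i\cdot}x_{\cdot j}=x_v-\frac\rho N D_v(x),\qquad 0\le\rho\le N/2.
\end{equation}
The data are the whole path $\{Y(k):k\ge0\}$, which is eventually constant. Each allele frequency is a neutral one-locus Wright--Fisher chain, and in particular a martingale. Our standing assumption is as follows.
\begin{itemize}
\item[(A)] $K,L\ge2$ are fixed, $\rho=\rho_N\to\rho_*\in(0,\infty)$, and the deterministic initial states $X^N(0)$ converge to a point at which all $K+L$ alleles have positive frequency.
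\end{itemize}
Then $X^N(\lfloor Nt\rfloor)$ converges weakly, as a process, to the diffusion $X$ with generator
\begin{equation}\label{eq:gen}
\frac12\sum_{u,v}x_u(\delta_{uv}-x_v)\frac{\partial^2}{\partial x_u\partial x_v}-\rho_*\sum_vD_v(x)\frac{\partial}{\partial x_v};
\end{equation}
see \citet[Theorems 1.6.5, 4.2.6 and 8.2.8]{EK}. This is the model of \citet{GJ} with both mutation rates zero.

Throughout, $N$ is large and
\[
\ell=\log N,\qquad \eps=\ell/\sqrt N.
\]
Positive constants $c,C$ do not depend on $N$ and may change from line to line. In one-step calculations we omit $k$, use a prime for generation $k+1$, and write $\E_k$ for expectation given the path up to generation $k$.

\subsection{Information}
Put
\[
b_v=\rho X^N_{i\cdot}X^N_{\cdot j},\qquad \mu_v=\E_kY_v'=(1-\rho/N)Y_v+b_v,\qquad \iota_v=D_v^2/\mu_v,
\]
with $0/0=0$. The likelihood is $L_N(\rho)\propto\prod_{k,v}\mu_v(k)^{Y_v(k+1)}$. The conditional Fisher information in one generation is $\sum_v\iota_v$, so the accumulated information is
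\[
I_N=\sum_{k\ge0}\sum_v\iota_v(k).
\]
This is the discrete version of the integral $\int\sum_vD_v^2/X_v\dd t$ which explodes in the diffusion. If $w$ is the frequency of either allele of $v$ then $|D_v|\le w$, and
\begin{equation}\label{eq:iota}
\iota_v=\frac{b_v}{\rho^2}\ \text{ if }Y_v=0,\qquad \iota_v\le\frac{2D_v^2}{Y_v}\ \text{ if }Y_v\ge1,\qquad\text{so that }\iota_v\le Cw.
\end{equation}
Separating absent from present haplotypes gives $I_N=A_N/\rho+G_N$, where
\[
A_N=\sum_{k,i,j}X^N_{i\cdot}(k)X^N_{\cdot j}(k)\,\ind\{Y_{ij}(k)=0\},\qquad G_N=\sum_{k,v}\iota_v(k)\,\ind\{Y_v(k)\ge1\}.
\]

The size of $I_N$ can be guessed in advance. A rare haplotype behaves like a critical branching process with immigration mean $b=b_v$, so it should be absent for a fraction of about $N^{-2b}$ of the time. It then supplies information at a rate proportional to $bN^{-2b}$, which is greatest when $b$ is of order $1/\ell$. An allele on its way to extinction spends about $N/\ell$ generations at frequencies of that order. This suggests that $I_N$ is of order $N/\ell^2$. The next two sections prove it and identify the limit.

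\section{The loss of an allele}\label{sec:loss}
\subsection{Wright--Fisher chain}
\begin{lemma}\label{lem:bin}
If $S$ is binomial$(N,p)$ with mean $\mu$ and variance $\sigma^2\ge1/4$, then
\[
\E\sqrt S\le\sqrt\mu-\frac{1-p}{56\sqrt\mu}.
\]
\end{lemma}
\begin{proof}
We have $\E(S-\mu)^4\le3\sigma^4+\sigma^2\le7\sigma^4$, so H\"older's inequality gives $(\E|S-\mu|)^2\ge\sigma^2/7$. By the Cauchy--Schwarz inequality,
\[
(\E|S-\mu|)^2\le\E(\sqrt S+\sqrt\mu)^2\,\E(\sqrt S-\sqrt\mu)^2\le4\mu\cdot2\sqrt\mu\,(\sqrt\mu-\E\sqrt S).\qedhere
\]
\end{proof}

Let $w$ be an allele frequency and $g(w)=\sqrt w+\sqrt{1-w}-1\in[0,\sqrt w]$. Applying Lemma~\ref{lem:bin} to $Nw'$ and to $N(1-w')$, and using $(1-w)/\sqrt w+w/\sqrt{1-w}\ge1/(2\sqrt w)$, we find
\begin{equation}\label{eq:g}
\E_kg(w')\le g(w)-\frac1{112N\sqrt w},\qquad 0<w<1.
\end{equation}

\begin{lemma}\label{lem:rare}
From any initial state, the mean time for $w$ to reach $\{0,1\}$ is at most $112N$. If $w(0)\le\delta_1<\delta_2<1$, then with probability at least $1-113\sqrt{\delta_1/\delta_2}$ the frequency never exceeds $\delta_2$ and $w(\lceil N\delta_2\rceil)=0$.
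\end{lemma}
\begin{proof}
By \eqref{eq:g}, the sum of $1/(N\sqrt{w(k)})$ over the generations before absorption has mean at most $112\sqrt{w(0)}$. This gives the first claim. The martingale $w$ exceeds $\delta_2$ with probability at most $\delta_1/\delta_2$. If it stays in $(0,\delta_2]$ for $\lceil N\delta_2\rceil$ generations then the sum is at least $\sqrt{\delta_2}$, and Markov's inequality applies.
\end{proof}

Next we show that a rare allele is carried almost entirely by one haplotype. Let $\zeta_N$ be the first generation in which an allele is missing. For an allele with frequency $w$ and a haplotype $v$ containing it, put $R=X^N_v/w$. Let $M_N$ be the maximum of $R(1-R)/\sqrt w$ over all such pairs and all $k<\zeta_N$.

\begin{lemma}\label{lem:pure}
Under (A), the sequence $M_N$ is tight.
\end{lemma}
\begin{proof}
Let $F=R(1-R)/\sqrt w$, with $F=0$ if $w=0$, and suppose $k<\zeta_N$. Given $n=Nw'\ge1$, the count $Y_v'$ is binomial$(n,\pi)$, where $\pi=p_v/w$ satisfies $|\pi-R|\le\rho/N$. Hence $R'(1-R')$ has conditional mean $(1-1/n)\pi(1-\pi)$. Now $(1-1/n)n^{-1/2}\le(n+1)^{-1/2}$, and $\E_k(n+1)^{-1}\le1/(Nw)$ because $n$ is binomial$(N,w)$. By Jensen's inequality,
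\[
\E_kF'\le\frac{\pi(1-\pi)}{\sqrt w}\le F+\frac{\rho}{N\sqrt w}.
\]
So by \eqref{eq:g}, $F+112\rho g(w)$ stopped at $\zeta_N$ is a non-negative supermartingale. Its initial value is bounded, and the maximal inequality completes the proof.
\end{proof}

\subsection{Diffusion limit}
By Lemma~\ref{lem:pure} and Skorokhod's representation, every subsequence has a further subsequence along which we may assume that, almost surely,
\begin{equation}\label{eq:coupling}
X^N(\lfloor Nt\rfloor)\to X(t)\ \text{ locally uniformly in }t,\qquad M_N\to M<\infty.
\end{equation}
Let $\zeta$ be the first time at which the diffusion loses an allele. It is finite because each allele frequency is a neutral Wright--Fisher diffusion. We have to allow for linked alleles being lost simultaneously.

\begin{proposition}\label{prop:carrier}
Under (A), almost surely there is a unique haplotype $u$, the \emph{carrier}, such that every allele lost at time $\zeta$ belongs to $u$ and has frequency $w$ satisfying $X_u(t)/w(t)\to1$ as $t\uparrow\zeta$.
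\end{proposition}
\begin{proof}
By \eqref{eq:coupling}, the diffusion satisfies $R(1-R)\le M\sqrt w$ on $[0,\zeta)$. For an allele lost at $\zeta$, each ratio $R$ is continuous and therefore converges to 0 or 1. The ratios sum to one, so the allele has a unique carrier. It remains to show that two lost alleles have the same carrier.

Let $w_1,w_2$ be the frequencies of two distinct alleles, and let $y$ be the frequency of the haplotype containing both, with $y=0$ if they are at the same locus. Then $w_1,w_2$ are martingales with $\dd\langle w_i\rangle=w_i(1-w_i)\dd t$ and $\dd\langle w_1,w_2\rangle=(y-w_1w_2)\dd t$. Consider $\phi=\sqrt{w_1w_2}/(w_1+w_2)\in[0,1/2]$. Its second derivatives satisfy $\sum_{i,j}w_iw_j\phi_{ij}=0$ by homogeneity, and
\[
w_1\phi_{11}+w_2\phi_{22}=-\frac1{4\sqrt{w_1w_2}},\qquad
\phi_{12}=\phi\Bigl[\frac2{(w_1+w_2)^2}-\frac1{4w_1w_2}\Bigr]\le\frac1{8w_1w_2}.
\]
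By It\^o's formula, the drift of $\phi$ on $[0,\zeta)$ is at most
\[
-\frac1{8\sqrt{w_1w_2}}\Bigl(1-\frac y{\sqrt{w_1w_2}}\Bigr)\le0.
\]
Since $\phi$ is bounded, this expression is almost surely integrable over $[0,\zeta)$. If both alleles are lost at $\zeta$ with different carriers, then $y/\sqrt{w_1w_2}\to0$, and so $\int_0^\zeta(w_1+w_2)^{-1}\dd t<\infty$. The drift and the rate of quadratic variation of $\log(w_1+w_2)$ are both bounded in absolute value by $2/(w_1+w_2)$. Thus $\log(w_1+w_2)$ has a finite limit at $\zeta$ almost surely on this event, which must therefore be null.
\end{proof}

Call a haplotype $v\ne u$ \emph{exposed} if it contains an allele lost at $\zeta$. Its other allele survives, by Proposition~\ref{prop:carrier}; let $q_v>0$ be the frequency of that allele at time $\zeta$. The list $\bq=(q_v:v\text{ exposed})$ is non-empty, and we put
\[
V_{\bq}(z)=\sum_vq_ve^{-2q_vz},\qquad z\ge0.
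\]
Now restart the diffusion at $\zeta$ with the surviving alleles, and repeat until one locus is monomorphic. This gives lists $\bq_1,\dots,\bq_m$, with $1\le m\le K+L-3$. Let $\beta_1,\beta_2,\dots$ be three-dimensional Bessel processes started at zero, independent of each other and of $X$, and define
\begin{equation}\label{eq:Phi}
\Phi=\sum_{e=1}^m\int_0^\infty V_{\bq_e}(\beta_e(t))\dd t.
\end{equation}
Given $X$, each integral has mean $2\int_0^\infty zV_{\bq_e}(z)\dd z$, so $0<\Phi<\infty$ almost surely.

\section{Theory for the information}\label{sec:info}
We use the scales
\[
\eta=\frac{(\log\ell)^2}{\ell},\qquad\bar\eta=\frac{(\log\ell)^3}{\ell},\qquad n_*=\lceil N\bar\eta\rceil,
\]
and write $\lesssim$ for an inequality that holds up to a factor $C(\log\ell)^C$. In the next two lemmas a haplotype $v$ is fixed, its subscript is dropped, and $y=Y/N$. The binomial moments give, for $Y\ge1$,
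\begin{equation}\label{eq:mom}
\begin{aligned}
\E_k(Y'-Y)&=b-\rho y,&\qquad \E_k(Y'-Y)^2&=Y(1-y)+O(1),\\
\E_k(Y'-Y)^3&=O(Y),& \E_k(Y'-Y)^4&=O(Y^2).
\end{aligned}
\end{equation}

\subsection{Haplotypes that are produced frequently}
\begin{lemma}\label{lem:away}
Let $0<\gamma\le1$, and let $\chi$ be the smaller of $\lfloor N\ell\rfloor$ and the first generation in which $b<\gamma$. Then, with constants not depending on $\gamma$,
\[
\E\sum_{k<\chi}\iota(k)\le C\ell N^{1-c\gamma}.
\]
\end{lemma}
\begin{proof}
Let $\alpha=c\gamma\le1/2$. From $t^{-\alpha}\ge1-\alpha\log t\ge1-\alpha(t-1)$ we get
\[
t^{1-\alpha}\ge1+(1-\alpha)(t-1)-\alpha(t-1)^2,\qquad t\ge0.
\]
Take $t=Y'/Y$. If $Y\ge1$, $b\ge\gamma$ and $c$ is small enough, then \eqref{eq:mom} gives
\[
\E_k(Y')^{1-\alpha}-Y^{1-\alpha}\ge Y^{-\alpha}(b/2-\rho y-C\alpha)\ge\tfrac14bY^{-\alpha}-\rho N^{-\alpha}.
\]
If $Y=0$ the left side is at least $1-e^{-b}\ge b/C$. Summing over $k<\chi$ shows that
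\[
\E\sum_{k<\chi}b\,(Y\vee1)^{-\alpha}\le C\ell N^{1-\alpha}.
\]
Finally $D^2\le y^2+(b/\rho)^2$ and $b\le\rho$, so $\iota\le Cb/(Y\vee1)+2/N$ by \eqref{eq:iota}.
\end{proof}

\subsection{Haplotypes that are produced rarely}
The following lemma justifies replacing the indicator of absence by $N^{-2b}$, even though $b$ is changing.

\begin{lemma}\label{lem:avg}
Let $w$ be the frequency of one allele of $v$. Let $\nu\le\chi\le\nu+n_*$ be finite stopping times such that
\begin{equation}\label{eq:window}
w(k)\le\bar\eta\quad\text{and}\quad y(k)\le\bar\eta^{3/2}\log\ell
\end{equation}
for $\nu\le k<\chi$. Then, with sums over this range of $k$,
\[
\E\sum\frac{\ind\{Y\ge1\}}Y\lesssim N\ell^{-2},\qquad
\E\Bigl|\sum b\,\bigl(\ind\{Y=0\}-N^{-2b}\bigr)\Bigr|\lesssim N\ell^{-17/8}.
\]
\end{lemma}
\begin{proof}
In this range $b\le\rho\bar\eta\to0$. If $Y\ge1$ then $Y/2\le\mu\le Y+b$ and $\mu\le N/2$, so Lemma~\ref{lem:bin} gives $\E_k\sqrt{Y'}-\sqrt Y\le-c/\sqrt Y$. If $Y=0$ then $\E_k\sqrt{Y'}\le b$. Hence
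\[
c\,\E\sum Y^{-1/2}\ind\{Y\ge1\}\le\sqrt N+\rho\bar\eta n_*\lesssim N\ell^{-2},
\]
which proves the first bound.

For the second we use the test function
\[
f_\gamma(Y)=Y^{1-\gamma}-N^{-\gamma}Y,\qquad0\le\gamma\le2\rho\bar\eta.
\]
Starting at $\nu$, divide time into blocks of $\lceil N\ell^{-5/4}\rceil$ generations. Let $\gamma=\gamma(k)$ be twice the value of $b$ at the start of the block containing $k$, and put $d_k=f_\gamma(Y')-f_\gamma(Y)$. We compute $\E_kd_k$, and then show that $\sum\E_kd_k$ is small.

Uniformly in $t\ge0$ and $0\le\gamma\le1/2$,
\[
t^{1-\gamma}=1+(1-\gamma)(t-1)-\tfrac12\gamma(1-\gamma)(t-1)^2+\tfrac16\gamma(1-\gamma^2)(t-1)^3+O(\gamma(t-1)^4).
\]
This is Taylor's theorem for $t\ge1/2$, and follows from $t^{1-\gamma}-t=O(\gamma)$ for $t<1/2$. With \eqref{eq:mom} it gives, for $Y\ge1$,
\[
\E_kd_k=(1-\gamma)Y^{-\gamma}(b-\gamma/2)-bN^{-\gamma}+O(y+\gamma/Y).
\]
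For $Y=0$, the inequalities $0\le Y'-(Y')^{1-\gamma}\le\gamma Y'(Y'-1)$ give $\E_kd_k=b-bN^{-\gamma}+O(\gamma b^2)$. Therefore
\begin{equation}\label{eq:drift}
\E_kd_k=b\bigl(\ind\{Y=0\}-N^{-2b}\bigr)+O\Bigl((1+b\ell)|\gamma-2b|+y+\gamma\frac{\ind\{Y\ge1\}}Y+\gamma b^2\Bigr).
\end{equation}
Write $b=\rho wq$, where $q$ is the frequency of the other allele of $v$. Before $\chi$, the martingales $w$ and $q$ have one-step variances at most $\bar\eta/N$ and $1/N$. Their changes within a block, stopped at $\chi$, thus have $L^2$ norms $\lesssim\ell^{-9/8}$ and $\lesssim\ell^{-5/8}$. As $w\le\bar\eta$, it follows that
\[
\E\sum|\gamma-2b|\lesssim n_*\ell^{-9/8}\lesssim N\ell^{-17/8}.
\]
Also $b\ell\lesssim1$. By \eqref{eq:window} and the first bound, the other three error terms in \eqref{eq:drift} have expected sums $\lesssim N\ell^{-5/2}$.

It remains to bound $\sum\E_kd_k$. The function $f_\gamma$ is concave on $[0,N]$, with $f_\gamma(0)=0$, slope at least $-\gamma$ at $N$, and
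\[
0\le f_\gamma(Y)\le\gamma Y\log(N/Y).
\]
Every chord from a point $Y\ge1$ therefore has slope in $[-\gamma,\gamma\log(N/Y)]$, so that $\E_kd_k^2\le C\gamma^2Y\log^2(eN/Y)$. If $Y=0$ then $\E_kd_k^2\le C$. By \eqref{eq:window},
\[
\E\sum d_k^2\lesssim n_*N\ell^{-7/2}\lesssim N^2\ell^{-9/2}.
\]
Hence both the martingale $\sum(d_k-\E_kd_k)$ and $\max|d_k|$ have $L^1$ norm $\lesssim N\ell^{-9/4}$. The sum $\sum d_k$ telescopes within each block. There are $\lesssim\ell^{1/4}$ blocks, and $f_\gamma(Y(k))\lesssim N\ell^{-5/2}$ for $\nu\le k<\chi$. The last value, at $\chi$, exceeds this bound by at most $\max|d_k|$. So $\E|\sum d_k|\lesssim N\ell^{-9/4}$, and the same holds for $\E|\sum\E_kd_k|$. Summing \eqref{eq:drift} completes the proof.
\end{proof}

\subsection{Limiting distribution}
Lemma~\ref{lem:avg} will reduce the information to a functional of a single allele frequency $w$. Given a list $\bq$, define
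\begin{equation}\label{eq:PhiN}
\Phi_N=\frac{\rho\ell}N\sum_{k=0}^{n_*-1}(1-w(k))\,z_kV_{\bq}(z_k),\qquad z_k=\rho\ell\,w(k).
\end{equation}
Fix $\lambda>0$ and let $\Psi(\bq)=\E\exp\{-\lambda\int_0^\infty V_{\bq}(\beta_1(t))\dd t\}$. This is continuous in the positive entries of $\bq$, by dominated convergence.

\begin{lemma}\label{lem:laplace}
For each $\delta>0$, $\E e^{-\lambda\Phi_N}-\Psi(\bq)\to0$ uniformly over $w(0)\in[\eta/2,\eta]$ and over lists of at most $KL$ entries in $[\delta,1]$.
\end{lemma}
\begin{proof}
Write $V=V_{\bq}$. The equation
\[
\psi(z)=1+2\lambda\int_z^\infty(t-z)V(t)\psi(t)\dd t
\]
can be solved by iteration, and $1\le\psi(z)\le\exp\{2\lambda\int_z^\infty tV(t)\dd t\}$. The solution satisfies $\psi_{zz}=2\lambda V\psi$. Uniformly in $\bq$, it is bounded together with its first three derivatives and tends to 1 at infinity.

For a Brownian motion $W$ started at $z$ and run until its first zero $T_0$, It\^o's formula gives $\E\exp\{-\lambda\int_0^{T_0}V(W)\dd t\}=\psi(z)/\psi(0)$. By Williams' theorem, the time reversal of this path is a three-dimensional Bessel process from zero, run until its last visit to $z$ \citep[Corollary VII.4.6]{RY}. Letting $z\to\infty$ shows that $\Psi(\bq)=1/\psi(0)$.

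Let $\theta_k=\lambda\rho\ell N^{-1}(1-w(k))z_kV(z_k)=O(\ell/N)$. The increment of $z_k$ has mean zero and variance $\rho\ell z_k(1-w(k))/N$, so
\[
\E_k\psi(z_{k+1})=(1+\theta_k)\psi(z_k)+O(\ell^3N^{-3/2}).
\]
The mean of $\psi(z_k)\exp(-\sum_{j<k}\theta_j)$ thus changes by $O(\ell^3N^{-3/2})$ at each step, and
\[
\E[\psi(z_{n_*})e^{-\lambda\Phi_N}]=\psi(z_0)+o(1).
\]
Now $z_0\to\infty$, while $\Pp(z_{n_*}=0)\to1$ by Lemma~\ref{lem:rare}.
\end{proof}

\begin{theorem}\label{thm:info}
In the model \eqref{eq:model} under (A),
\[
\frac{(\log N)^2}N\,I_N\Rightarrow J:=\frac{\Phi}{\rho_*^3},\qquad\frac{(\log N)^2}N\,G_N\to0\ \text{ in probability},
\]
where $\Phi$ is given by \eqref{eq:Phi}.
\end{theorem}
\begin{proof}
We use induction on $K+L$, for all sequences of initial states satisfying (A). To begin the induction we allow $K=1$ or $L=1$, in which case $I_N=0$ and we set $\Phi=0$. Now let $K,L\ge2$. It suffices to find, within any subsequence, a further subsequence along which the claims hold, so we may assume \eqref{eq:coupling}.

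\medskip\noindent\emph{Step 1: the chain near the first loss.}
Let $\nu_1$ and $\nu_2$ be the first generations in which some allele has frequency at most $\eta$ and at most $\ell^{-2}$, respectively, and let $\nu_3=\nu_1+n_*$. The following events have probability tending to one.
\begin{enumerate}[(i)]
\item $\nu_3<N\ell$, and no allele or haplotype frequency changes by more than $N^{-1/3}$ in any of the first $N\ell$ steps.
\item Every allele with $w(\nu_1)\le2\eta$ has frequency at most $\bar\eta$ thereafter and is lost by $\nu_3$.
\item Every allele with $w(\nu_2)\le2\ell^{-2}$ has $\sum_{k\ge\nu_2}w(k)\le2N\ell^{-3}$.
\item Every allele has $|w(k)-w(\nu_1)|\le\ell^{-1/3}$ for $\nu_1\le k\le\nu_3$.
\end{enumerate}
Here (i) follows from Lemma~\ref{lem:rare} and Hoeffding's inequality, (ii) and (iii) from Lemma~\ref{lem:rare} with $\delta_2=\bar\eta$ and $\delta_2=\ell^{-3/2}$, and (iv) from Doob's inequality.

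Also $\zeta_N/N\to\zeta$ in probability. Indeed, \eqref{eq:coupling} gives $\liminf\zeta_N/N\ge\zeta$. For fixed $\delta>0$, the first generation in which an allele has frequency at most $\delta$ is eventually no later than $N\zeta$. By Lemma~\ref{lem:rare}, that allele is lost within a further $\lceil N\sqrt\delta\rceil$ generations with probability at least $1-113\delta^{1/4}$.

Passing to a further subsequence, we may assume that almost surely $\zeta_N/N\to\zeta$ and (i)--(iv) hold for large $N$. Then $\nu_1\le\nu_2<\zeta_N\le\nu_3$, and $X^N(k)\to X(\zeta)$ uniformly over $\nu_1\le k\le\nu_3$. Call an allele \emph{lost} if the diffusion loses it at $\zeta$. The other alleles have frequencies bounded away from zero on $[0,\nu_3]$, so $\nu_1$ and $\nu_2$ are determined by lost alleles.

Let $u$ be the carrier. Choose a random $t_0<\zeta$ so that, in the diffusion, each lost allele satisfies $(M+1)\sqrt w<1/10$ on $[t_0,\zeta]$ and $X_u/w>9/10$ at $t_0$. Put $k_0=\lfloor Nt_0\rfloor$. For large $N$ and $k_0\le k\le\nu_2$, the ratio $R=X^N_u/w$ satisfies $R(1-R)<1/10$, and so avoids $[1/5,4/5]$. Its steps are $o(1)$ by (i), since $w\ge\ell^{-2}/2$. Hence, on this interval, each lost allele and each exposed haplotype $v$ containing it satisfy
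\begin{equation}\label{eq:shape}
\tfrac45w\le X_u^N\le w,\qquad X_v^N\le2M_Nw^{3/2}.
\end{equation}
In particular, if two alleles are lost then their frequencies are within a factor $5/4$ of each other and differ by at most $CM_Nw^{3/2}$. It follows that (ii) and (iii) apply to precisely the lost alleles.

\medskip\noindent\emph{Step 2: negligible contributions.}
Apply Lemma~\ref{lem:away} to every haplotype, with $\gamma=(\log\ell)^{3/2}/\ell$. Its bound is $o(N\ell^{-2})$. Since $\gamma=o(\eta)$, for large $N$ the lemma covers
\begin{itemize}
\item every haplotype before $k_0$;
\item every exposed haplotype before $\nu_1$;
\item every haplotype without a lost allele before $\nu_3$.
\end{itemize}
On $[k_0,\nu_2)$ the carrier has $\iota_u\le C\ell^2/N$ by \eqref{eq:iota} and \eqref{eq:shape}, and contributes $O(\ell^3)$ in total. From $\nu_2$ onwards, haplotypes containing a lost allele contribute $O(N\ell^{-3})$, by \eqref{eq:iota} and (iii).

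\medskip\noindent\emph{Step 3: exposed haplotypes.}
Before $\nu_3$, only the exposed haplotypes on $[\nu_1,\nu_2)$ remain. Apply Lemma~\ref{lem:avg} to every haplotype and each of its two alleles, with $\nu=\nu_1$. Take $\chi$ to be the first $k\ge\nu_1$ at which \eqref{eq:window} fails or $k=\nu_2\wedge\nu_3$. These are stopping times for the chain. For an exposed haplotype and its lost allele, $\chi=\nu_2$ for large $N$, by (ii) and \eqref{eq:shape}.

When such a haplotype is present, $\iota_v\le2\bar\eta^2/Y_v$. The first bound of Lemma~\ref{lem:avg} and Step 2 thus show that the part of $G_N$ accumulated before $\nu_3$ is $o_P(N\ell^{-2})$. The second bound then gives
\begin{equation}\label{eq:reduce}
\sum_{k<\nu_3}\sum_v\iota_v=\frac1{\rho^2}\sum_{v\text{ exposed}}\ \sum_{\nu_1\le k<\nu_2}b_vN^{-2b_v}+o_P(N\ell^{-2}).
\end{equation}

Now let $w$ be the frequency of an allele that is rarest at $\nu_1$. For exposed $v$, let $q_v^N$ be the frequency of its surviving allele at $\nu_1$, so that $\bq^N\to\bq_1$. For large $N$ this list can be read from $X^N(\nu_1)$ alone: the lost alleles are those with frequency at most $2\eta$, and $u$ is the commonest haplotype containing the rarest allele. We take this as the definition of $\bq^N$, making an arbitrary choice at states where it fails to apply.

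By (iv) and \eqref{eq:shape}, $|b_v-\rho q_v^Nw|\lesssim\ell^{-4/3}$ on $[\nu_1,\nu_2)$. The function $b\mapsto bN^{-2b}$ is 1-Lipschitz on $[0,\infty)$, so replacing $b_v$ by $\rho q_v^Nw$ changes \eqref{eq:reduce} by $\lesssim N\ell^{-7/3}$. By (ii) and (iii), extending the resulting sum to $\nu_3$ and inserting the factor $1-w$ changes it by $\lesssim N\ell^{-3}$. Since $\sum_v\rho q_v^NwN^{-2\rho q_v^Nw}=zV_{\bq^N}(z)/\ell$ when $z=\rho\ell w$, we conclude that
\begin{equation}\label{eq:first}
\rho^3\eps^2\sum_{k<\nu_3}\sum_v\iota_v=\Phi_N+o_P(1),
\end{equation}
where $\Phi_N$ is \eqref{eq:PhiN} for the list $\bq^N$ and the path $w(\nu_1+\cdot)$.

\medskip\noindent\emph{Step 4: later losses.}
Let $\Gamma_N(x)=\E_x\exp(-\lambda\rho^3\eps^2I_N)$ and $\Gamma(x)=\E_xe^{-\lambda\Phi}$, the subscript denoting the initial state. Obtain $\bar X^N$ from $X^N(\nu_1)$ by changing every individual that carries an allele of frequency at most $2\eta$ to the commonest haplotype. Both $\bar X^N$ and $X^N(\nu_3)$ converge to $X(\zeta)$, and eventually contain exactly the same alleles as $X(\zeta)$. By induction, both $\Gamma_N(\bar X^N)$ and $\Gamma_N(X^N(\nu_3))$ converge almost surely to $\Gamma(X(\zeta))$. Therefore
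\begin{align*}
\Gamma_N(X^N(0))&=\E\bigl[e^{-\lambda\Phi_N}\Gamma_N(X^N(\nu_3))\bigr]+o(1)
=\E\bigl[e^{-\lambda\Phi_N}\Gamma_N(\bar X^N)\bigr]+o(1)\\
&=\E\bigl[\Psi(\bq^N)\Gamma_N(\bar X^N)\bigr]+o(1)
\longrightarrow\E\bigl[\Psi(\bq_1)\Gamma(X(\zeta))\bigr]=\Gamma(X(0)).
\end{align*}
The first equality uses \eqref{eq:first} and the Markov property at $\nu_3$. The third uses the Markov property at $\nu_1$ and Lemma~\ref{lem:laplace}, on the event that $w(\nu_1)\ge\eta/2$ and all entries of $\bq^N$ are at least $\delta$. This event has probability close to one when $\delta$ is small and $N$ is large. The last equality is the strong Markov property of $X$. This proves the first claim. The second follows from Step 3 and the induction hypothesis applied at $\nu_3$.
\end{proof}

\section{Theory for estimators}\label{sec:est}
\subsection{Maximum likelihood and a counting estimator}
Let $\hat\rho_N$ maximise $L_N$ over $[0,N/2]$. We also consider
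\begin{equation}\label{eq:count}
\tilde\rho_N=\frac{B_N}{A_N},\qquad B_N=\sum_{k,v}Y_v(k+1)\,\ind\{Y_v(k)=0\}.
\end{equation}
The numerator counts offspring whose haplotype was absent in the previous generation. Every one of them must be a recombinant.

\begin{theorem}\label{thm:lamn}
In the model \eqref{eq:model} under (A), let $J_N=\eps^2I_N$. There are random variables $\Delta_N$ such that, uniformly over bounded sets of $h$,
\begin{equation}\label{eq:lamn}
\log\frac{L_N(\rho+h\eps)}{L_N(\rho)}=h\Delta_N-\tfrac12h^2J_N+o_P(1),\qquad(\Delta_N,J_N)\Rightarrow(Z\sqrt J,J),
\end{equation}
where $Z$ is standard normal and independent of $J$. Moreover $\hat\rho_N-\tilde\rho_N=o_P(\eps)$, and
\[
\frac{\sqrt N}{\log N}(\hat\rho_N-\rho)\Rightarrow Z\sqrt{\frac{\rho_*^3}\Phi},\qquad
\sqrt{B_N}\Bigl(\frac{\tilde\rho_N}\rho-1\Bigr)\Rightarrow Z.
\]
\end{theorem}
\begin{proof}
Put $\xi_v=-D_v/\mu_v$. Then $|\xi_v|\le C$ and $\sum_v\mu_v\xi_v=0$. Changing $\rho$ to $\rho+t$ multiplies $\mu_v$ by $1+t\xi_v$, so
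\[
\log\frac{L_N(\rho+t)}{L_N(\rho)}=\sum_{k,v}Y_v'\log(1+t\xi_v)=tU_N-\tfrac12t^2(1+O(t))\sum_{k,v}Y_v'\xi_v^2,
\]
where $U_N=\sum_{k,v}(Y_v'-\mu_v)\xi_v$.

For weights $\omega_v$ determined by the current generation, the martingale $\sum_{k,v}(Y_v'-\mu_v)\omega_v$ has predictable quadratic variation at most $\sum_{k,v}\mu_v\omega_v^2$. A martingale whose predictable quadratic variation is $O_P(r_N^2)$ is itself $O_P(r_N)$, and likewise with $o_P$, by stopping and Chebyshev's inequality. Taking $\omega=\xi$ and $\omega=\xi^2$, and using Theorem~\ref{thm:info}, gives
\[
U_N=O_P(\eps^{-1}),\qquad\sum_{k,v}Y_v'\xi_v^2=I_N+O_P(\eps^{-1}).
\]
This proves the expansion in \eqref{eq:lamn}, with $\Delta_N=\eps U_N$ tight.

To identify the joint limit we use a standard criterion for mixed normality \citep[Ch.~6]{LY}, whose argument is short. Fix $h$. The sequence $\rho+h\eps$ also satisfies (A), so the log-likelihood ratio is tight under both parameters, and the two sequences of laws are mutually contiguous. Evaluating $I_N$ at one parameter instead of the other changes it by a factor $1+O(\eps)$. Hence, by Theorem~\ref{thm:info}, $J_N\Rightarrow J$ under both. If $(\Delta,J)$ is a subsequential limit under $\rho$, then Le Cam's third lemma gives
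\[
\E\bigl[f(J)e^{h\Delta-h^2J/2}\bigr]=\E f(J)
\]
for bounded continuous $f$. So $\E[e^{h\Delta}\mid J]=e^{h^2J/2}$ for each $h$, and $\Delta$ is conditionally normal with mean zero and variance $J$.

The log-likelihood is concave and $J>0$, so \eqref{eq:lamn} implies $(\hat\rho_N-\rho)/\eps=\Delta_N/J_N+o_P(1)$. The terms of $U_N$ with $Y_v=0$ sum to $(B_N-\rho A_N)/\rho$. The other terms form a martingale with predictable quadratic variation at most $G_N$, which is therefore $o_P(\eps^{-1})$. Since $A_N=\rho I_N(1+o_P(1))$, we also have $(\tilde\rho_N-\rho)/\eps=\Delta_N/J_N+o_P(1)$. The last claim follows from $B_N=\rho^2I_N(1+o_P(1))$.
\end{proof}

In particular, $\tilde\rho_N(1\pm1.96/\sqrt{B_N})$ is an asymptotic 95\% confidence interval.

\subsection{The lower bound}
\begin{corollary}\label{cor:minimax}
In the model \eqref{eq:model} under (A), let $T_N$ be any sequence of possibly randomised estimators based on the path $Y$. For every continuous non-decreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$,
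\begin{equation}\label{eq:minimax}
\lim_{H\to\infty}\liminf_{N\to\infty}\sup_{|\rho-\rho_*|\le H\eps}\E_\rho\,\varphi\Bigl(\frac{\sqrt N}{\log N}|T_N-\rho|\Bigr)\ge\E\,\varphi\Bigl(|Z|\sqrt{\rho_*^3/\Phi}\Bigr).
\end{equation}
If $\varphi$ is bounded, both $\hat\rho_N$ and $\tilde\rho_N$ attain equality.
\end{corollary}
\begin{proof}
We apply the local asymptotic minimax theorem for mixed normal families (\citealp{Jeg}; \citealp[Ch.~6]{LY}). It states that, if \eqref{eq:lamn} holds at $\rho=\rho_*$ with $J>0$, then the left side of \eqref{eq:minimax} is at least $\E\varphi(|Z|/\sqrt J)$ for bounded $\varphi$. Truncation extends this to unbounded $\varphi$. Equality for the two estimators holds because Theorem~\ref{thm:lamn} applies to every sequence $\rho_N\to\rho_*$.
\end{proof}

Random samples from the population, taken at any times and with any errors whose mechanism does not involve $\rho$, are randomised functions of $Y$. The bound therefore applies to all such data from the two loci.

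\subsection{Two alleles at each locus}
When $K=L=2$, let $\kappa\in\{1,2\}$ be the number of alleles that the diffusion loses at $\zeta$. Let $Q$ be the frequency at $\zeta$ of the haplotype that shares no allele with the carrier.

\begin{corollary}\label{cor:two}
In the model \eqref{eq:model} under (A), with $K=L=2$, $\Phi$ has the law of $\kappa\tau/Q$. Here $\tau$ is independent of $(\kappa,Q)$ and is the exit time from the unit disc of a planar Brownian motion started at its centre. In particular \eqref{eq:intro} holds for each fixed $\rho>0$. For squared error the lower bound in \eqref{eq:minimax} is
\[
\rho_*^3\;\E\Bigl(\frac Q\kappa\Bigr)\int_0^\infty\frac{r}{\mathcal I_0(r)}\dd r,
\]
where $\mathcal I_0$ is the modified Bessel function of the first kind.
\end{corollary}
\begin{proof}
Here $m=1$ and there are $\kappa$ exposed haplotypes, each with $q_v=Q$. By Brownian scaling, given $X$, $\Phi$ has the law of $(\kappa/Q)\int_0^\infty e^{-2\beta_1(t)}\dd t$. This integral is known to have the law of $\tau$ \citep{SY}. Indeed, for $V(z)=e^{-2z}$ the function in the proof of Lemma~\ref{lem:laplace} is $\psi(z)=\mathcal I_0(\sqrt{2\lambda}\,e^{-z})$, and $\E e^{-\lambda\tau}=1/\mathcal I_0(\sqrt{2\lambda})$. Integrating over $\lambda$ gives $\E(1/\tau)$.
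\end{proof}

\section{Robustness to natural selection}\label{sec:sel}
We now add weak selection, replacing \eqref{eq:model} by
\begin{equation}\label{eq:sel}
p_v^s(x)=p_v(x)+\frac{x_v}N\Bigl(s_v(x)-\sum_ux_us_u(x)\Bigr),
\end{equation}
where the $s_v$ are fixed polynomials. The limiting diffusion acquires the additional drift $x_v(s_v-\sum_ux_us_u)$. Linear $s_v$ give the diploid epistatic model considered by \citet{GJ}.

\begin{theorem}\label{thm:sel}
Under (A), Theorems~\ref{thm:info} and \ref{thm:lamn} and Corollaries~\ref{cor:minimax} and \ref{cor:two} hold for the model \eqref{eq:sel}, with $\Phi$ constructed from the diffusion with selection and with the likelihood computed using the true $s$. Thus, for bounded $\varphi$, the estimator $\tilde\rho_N$ attains the lower bound for known selection without making any use of $s$.
\end{theorem}
\begin{proof}
We have $p_v^s=p_v(1+O(1/N))$ uniformly, and $p_v^s=p_v$ when $x_v=0$. Under the neutral law, the one-generation likelihood ratio of the two models has second moment
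\[
\Bigl(1+\sum_v\frac{(p_v^s-p_v)^2}{p_v}\Bigr)^N\le e^{C/N},
\]
and the same bound holds with the models interchanged. Over $n$ generations, from any state, the second moments are thus at most $e^{Cn/N}$. This has two consequences.

First, the total variation distance between the models over $n_*=o(N)$ generations tends to zero, uniformly in the initial state. So Lemma~\ref{lem:laplace} holds with selection.

Second, by Lemma~\ref{lem:rare} the neutral chain fixes a haplotype within $CN$ generations with probability at least $1/2$, from any state. By the Cauchy--Schwarz inequality the selected chain does so with probability at least $c$. The fixation time is therefore $O_P(N)$ in both models, and the second moment bound shows that the laws of the entire paths are mutually contiguous. It follows that $M_N$ is still tight, that (i)--(iv) still have probability tending to one, and that the quantities shown to be $o_P(N\ell^{-2})$ by Lemmas~\ref{lem:away} and \ref{lem:avg} remain so. The exceptional probability in the proof of $\zeta_N/N\to\zeta$ still vanishes as $N\to\infty$ and then $\delta\to0$.

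The weak convergence in Section~\ref{sec:lik} holds with the additional drift, by the same theorems. The limit has $\zeta<\infty$, because $\zeta\le\liminf\zeta_N/N$ under \eqref{eq:coupling}. The additional drift is the covariance matrix in \eqref{eq:gen} applied to the bounded vector $s$. By Girsanov's theorem the two diffusions have equivalent laws on finite time intervals \citep{D}, so Proposition~\ref{prop:carrier} holds with selection.

These are all the inputs to the proof of Theorem~\ref{thm:info}, which therefore applies to the selected chain. Using $Np_v^s$ in place of $\mu_v$ changes $I_N$ and $G_N$ only by factors $1+O(1/N)$. Beyond Theorem~\ref{thm:info}, the proof of Theorem~\ref{thm:lamn} uses only that $\mu_v$ is affine in $\rho$ with slope $-D_v$, that $\xi_v$ is bounded, and that $\mu_v=b_v$ when $Y_v=0$. All three remain true, and the corollaries follow as before.
\end{proof}

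\section{Discussion}\label{sec:disc}
We have found the limit of what two-locus haplotype frequencies can reveal about the recombination rate in a large Wright--Fisher population without mutation. The exact recovery that is possible in the diffusion corresponds to an error of order $(\log N)/\sqrt N$. Neither this rate nor its limiting distribution can be improved in the local minimax sense. The precision is set by the number $B_N$ of identifiable recombinants, which satisfies $(\log N)^2B_N/N\Rightarrow\Phi/\rho_*$.

The information does not arrive where the diffusion suggests. In the diffusion it can explode as soon as one haplotype disappears, while every allele is still common. In the finite population, Lemma~\ref{lem:away} shows that the information collected before any allele falls below a fixed frequency is smaller than the total by a power of $N$. Almost all of it arrives during the $o(N)$ generations that precede each loss of an allele. This also explains Theorem~\ref{thm:sel}: weak selection has too little time to act in those generations, and cannot create a haplotype that is absent.

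\citet{GJ} raised the possibility of protecting their estimator against finite population effects by omitting the times at which a haplotype frequency is below a threshold. In the present model, the terms of the information retained by any positive threshold, even $1/N$, sum to at most $G_N$. By Theorem~\ref{thm:info} this is a vanishing fraction of the whole. The efficient estimator \eqref{eq:count} uses only observations that such a rule discards.

Our results are asymptotic, and the error terms in the proofs decay very slowly. We make no claim about the accuracy of \eqref{eq:intro} at a particular population size. We have also kept $\rho$ away from zero. The function $bN^{-2b}$ suggests a transition when $\rho$ is of order $1/\log N$, below which information should accumulate while alleles are still common. Finding the limiting distribution through that transition would be a natural next step.

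\end{document}
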